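# Differentially Private Bandits in Both Worlds: Additive Cost of Privacy and Impossibility of Simultaneous Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether one $\varepsilon$-differentially private policy can be optimal in both stochastic and adversarial $K$-armed bandits. Without privacy, this Best-of-Both-Worlds (BOBW) property holds up to constant factors. With privacy, the available BOBW guarantee has adversarial regret $\tilde O(\sqrt{KT/\varepsilon})$. We show that private BOBW is possible up to logarithmic factors and impossible up to constants.

First, we give a policy with adversarial regret $\tilde O(\sqrt{KT}+K/\varepsilon)$ and stochastic regret $O\big(\log T\sum_{i:\Delta_i>0}(1/\Delta_i+\log(3/\Delta_i)/\varepsilon)\big)$, where $\Delta_i$ is the gap of arm $i$. Second, we prove that every private policy with adversarial regret $O(T^\beta)$, $\beta<1$, pays $\Omega(\sqrt{\log(1/\Delta_i)}\,\log T/\varepsilon)$ for each arm with a small gap. Policies designed only for stochastic bandits have privacy cost $O(\log T/\varepsilon)$ per arm. Hence adversarial robustness has an unbounded multiplicative price under privacy.

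## 1 Introduction

A bandit policy chooses one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. For i.i.d. losses with gaps $\Delta_i$, the optimal regret is of order $\sum_{i:\Delta_i>0}\log T/\Delta_i$ (Lai and Robbins, 1985). For adversarial losses, it is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

Bubeck and Slivkins (2012) showed that one policy can nearly attain both rates, by testing the stochastic model and switching to an adversarial policy when a test fails. Auer and Chiang (2016) sharpened this approach. Zimmert and Seldin (2021) attained both rates up to constants.

When each round corresponds to a person, it is natural to require differential privacy. For stochastic losses, privacy adds $\Theta(\log T/\varepsilon)$ per suboptimal arm (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019). The worst-case regret is $\Omega(\min\{T,\sqrt{KT}+K/\varepsilon\})$ (Azize and Basu, 2022).

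For adversarial losses, Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) obtained $\tilde O(\sqrt{KT}/\varepsilon)$, and the latter asked whether the cost of privacy can be additive. Asi et al. (2025) improved the bound to $O(\sqrt{KT/\varepsilon}+1/\varepsilon)$. The closest work to ours is the private BOBW policy PrivDaS (2026), whose adversarial regret is $\tilde O(\sqrt{KT/\varepsilon}+1/\varepsilon)$. These results leave open whether a private policy can match the lower bounds of the two settings at once.

**Contribution.** We construct a policy that matches both lower bounds up to logarithmic factors, without assuming a unique optimal arm. We also prove that the stochastic lower bound cannot be matched up to constants, even if adversarial regret $T^{0.99}$ is allowed. The obstacle is that a discarded arm can improve on any of about $\log(1/\Delta_i)$ time scales, and a private policy cannot watch all of them for the price of one.

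## 2 Preliminaries

### 2.1 Problem formulation

Let $T\ge K\ge2$ be known. In round $t$, the policy plays $I_t\in[K]$ and observes $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. Its regret is
$$\mathrm{Reg}(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$
In the *adversarial* setting, the table $(\ell_t)_{t\le T}$ is arbitrary and fixed in advance. In the *stochastic* setting, its rows are i.i.d. with mean $\mu$, and $\Delta_i=\mu_i-\min_k\mu_k$.

A policy is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one row of the table changes the probability of every action sequence by a factor of at most $e^\varepsilon$. We take $\varepsilon\le1$. For the upper bounds we assume that $1/\varepsilon$ is an integer, which costs at most a factor of two. Set
$$h=\lfloor\log_2T\rfloor+1,\qquad R=80\big(\sqrt{hKT}+Kh^3/\varepsilon\big).$$

### 2.2 Private counters and threshold tests

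Let $\mathrm{Lap}(b)$ be the Laplace distribution with scale $b$.

A *counter of scale $b$* (Dwork et al., 2010; Chan et al., 2011) receives a stream of $T$ numbers. It adds independent $\mathrm{Lap}(b)$ noise to the sum over each dyadic interval, and reports each prefix sum by adding at most $h$ of these noisy sums. Each input belongs to at most $h$ intervals. Following Agarwal and Singh (2017), we pad every report, including the initial one, with fresh noise. Its error is then a sum of exactly $h$ independent $\mathrm{Lap}(b)$ variables.

A *test with threshold $y$ and scale $b$* (Dwork and Roth, 2014) first draws $\rho\sim\mathrm{Lap}(b)$. For each query value $f$, it draws a fresh $\nu\sim\mathrm{Lap}(b)$. It *fires*, and stops, if $f+\nu\ge y+\rho$.

### 2.3 The policy

We first describe a fallback policy for adversarial losses. It has $h$ layers, each containing $K$ *virtual arms*, which are time-varying distributions over the real arms. A layer samples its virtual arms uniformly and uses the samples to build better ones. The next layer can then afford to sample more often.

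**Algorithm 1 (fallback).** Let $\gamma_j=2^{-j}$ for $1\le j<h$ and $\gamma_h=2^{1-h}$. Put
$$B_j=\frac K{\gamma_j},\qquad \eta_j=\min\Big\{\sqrt{\frac h{TB_j}},\frac{\varepsilon}{2hB_j}\Big\},\qquad \kappa_j=8\eta_jB_j,\qquad\delta=8^{-h}.$$
For each $j\ge2$ and $k\in[K]$, keep a counter of scale $hB_j/\varepsilon$. Let $S^j_{t,k}$ be its report after $t-1$ rounds. In round $t$:

1. Set $\pi^h_{t,i}=e_i$. For $j=h,\dots,2$, set $\pi^{j-1}_{t,i}=\sum_kw^j_{t,i}(k)\,\pi^j_{t,k}$. The probability vector $w^j_{t,i}$ is proportional to $1$ at $k=i$, and at $k\ne i$ to
$$\delta\exp\big(-\eta_j[S^j_{t,k}-S^j_{t,i}+\kappa_j(t-1)]\big).$$
2. Independently draw $j_t\sim\gamma$ and a uniform $k_t\in[K]$. Play $I_t\sim\pi^{j_t}_{t,k_t}$.
3. Give counter $(j,k)$ the input $x^j_{t,k}=B_j\ell_{t,I_t}\mathbf 1\{(j_t,k_t)=(j,k)\}$.

Anchoring exponential weights at one expert goes back to Even-Dar et al. (2008), and chaining such combinations across scales to Kapralov and Panigrahy (2011).

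The main policy combines private elimination, as in Sajed and Sheffet (2019), with monitoring phases whose lengths double or halve, as in Auer and Chiang (2016).

**Algorithm 2 (main policy).** Let $c=2^{22}$ and
$$n_r=ch(4^r+2^r/\varepsilon),\qquad s_r=c(4^r+r2^r/\varepsilon).$$
Initially all arms are active. Let $A_t$ be the active set and $u_t$ the uniform distribution on it. Eliminated arms have the probabilities $p_{t,i}$ given below, and active arms share the remaining probability equally. Play $I_t\sim p_t$ and define
$$\hat\ell_t=\frac{\ell_{t,I_t}}{p_{t,I_t}}e_{I_t},\qquad D_{t,0}=\langle p_t-u_t,\hat\ell_t\rangle,\qquad D_{t,i}=\langle u_t-e_i,\hat\ell_t\rangle+g_{t,i}.$$
Here $g_{t,i}=0$ while $i$ is active, and $g_{t,i}=g_i:=2^{-r-3}$ after its elimination in stage $r$. Three procedures run in parallel.

1. **Elimination.** Stage $r=1,2,\dots$, with active set $A$, lasts $|A|n_r$ rounds. At its end compute, for $i\in A$,
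$$\tilde\mu_i=\frac{\sum_{t\text{ in the stage}}\hat\ell_{t,i}+\mathrm{Lap}(6|A|/\varepsilon)}{|A|n_r}.$$
Eliminate each $i$ with $\tilde\mu_i>\min_{k\in A}\tilde\mu_k+2^{-r}$.

2. **Monitoring.** An arm $i$ eliminated in stage $r$ goes through consecutive phases, starting at level $0$. A phase at level $k$ has planned length $N=20\cdot2^kKn_r$.
   - At level $0$, set $p_{t,i}=1/(2K)$. After $N$ rounds, move to level $1$.
   - At level $k\ge1$, set $p_{t,i}=s_r/N$. Start a *local test* with threshold $y=g_iN/16$ and scale $9/(\varepsilon p_{t,i})$. After every $y$ rounds, query the sum of $D_{t,i}$ over the phase so far. If the test fires, end the phase and move to level $k-1$. If $N$ rounds pass without firing, move to level $k+1$.

3. **Switching.** Call an arm *covered* while it is active or at level $0$. Let
$$G_{t,0}=\sum_{s\le t}D_{s,0},\qquad G_{t,i}=\sum_{s\le t:\ i\text{ covered at }s}D_{s,i}.$$
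After each round, query $\max_{0\le i\le K}G_{t,i}$ in one *global test* with threshold $R$ and scale $18K/\varepsilon$. If it fires, run a fresh copy of Algorithm 1 for the remaining rounds.

A completed stage has $r\le h$, so $s_r\le n_r$. Eliminated arms therefore have probability at most $1/(2K)$ each. It follows that $u_t\le2p_t$ and that covered arms have probability at least $1/(2K)$. Each $y$ is an integer, and a local test has $N/y=2^{r+7}$ planned queries.

## 3 Main result

**Theorem 1.** *Algorithm 2 is $\varepsilon$-DP. In the adversarial setting,*
$$\mathrm{Reg}(T)\le5R=O\Big(\sqrt{KT\log T}+\frac{K\log^3T}{\varepsilon}\Big).$$

This matches the worst-case lower bound up to logarithmic factors. For example, at $\varepsilon=\sqrt{K/T}$ it gives $\tilde O(\sqrt{KT})$, whereas the bound for PrivDaS is $\tilde O(K^{1/4}T^{3/4})$.

**Theorem 2.** *In the stochastic setting, Algorithm 2 satisfies*
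$$\mathrm{Reg}(T)\le C\log T\sum_{i:\Delta_i>0}\Big(\frac1{\Delta_i}+\frac{\log(3/\Delta_i)}{\varepsilon}\Big)$$
*for a universal constant $C$.*

This exceeds the optimal private stochastic rate only by the factor $\log(3/\Delta_i)$ in the privacy term. Our next result shows that a factor of this kind is necessary.

**Theorem 3.** *Fix $K$, $\varepsilon\le1$ and $\beta\in(0,1)$. Consider any $\varepsilon$-DP policies, one for each horizon, with worst-case adversarial regret $O(T^\beta)$. On every instance with independent Bernoulli losses whose means lie in $[1/4,3/4]$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge c'(1-\beta)\sum_{i:\,0<\Delta_i\le2^{-22}}\frac{\sqrt{\log(1/\Delta_i)}}{\varepsilon},$$
*where $c'>0$ is universal.*

Take two arms with $\Delta=\varepsilon$. A private stochastic policy has regret $O(\log T/\varepsilon)$ (Sajed and Sheffet, 2019). Every policy covered by Theorem 3 loses a further factor $\Omega(\sqrt{\log(1/\varepsilon)})$. Thus the constant-factor BOBW guarantee of Zimmert and Seldin (2021) has no private counterpart.

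We do not determine the exact size of this overhead. Theorems 2 and 3 place its exponent between $1/2$ and $1$.

## 4 Proof Outline

This section derives the theorems from five lemmas, which are proved in Appendices A–E.

### 4.1 Privacy and the fallback policy

**Lemma 4.** *Algorithms 1 and 2 are $\varepsilon$-DP.*

**Lemma 5.** *Algorithm 1 has regret at most $R$ on every table with at most $T$ rows.*

The main point in Lemma 5 is that the noise of a layer never affects the samples of that layer. Replacing one noise vector by the next is therefore free in expectation.

### 4.2 Errors of the tests

Let $\tau$ be the round in which the global test fires, or $T$ if it never does. Let $\bar D_{t,i}$ be the conditional mean of $D_{t,i}$ given the past. It is obtained by replacing $\hat\ell_t$ with $\ell_t$ in the adversarial setting, and with $\mu$ in the stochastic setting. In particular, $\bar D_{t,i}\le2$. Define $\bar G_{t,i}$ accordingly.

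The *error* $\xi$ of a test is the sum of three terms: $|\rho|$, the largest $|\nu|$, and the largest absolute deviation of its running sum from the barred version. For the global test, the last maximum includes all $K+1$ sums.

**Lemma 6.** *In both settings, the global test has $\xi\le R/2$ with probability at least $1-1/T$. Each local test has $\mathbb E\xi\le y/4$, conditionally on the history at the start of its phase.*

### 4.3 Proof of Theorem 1

Privacy is Lemma 4. Fix a comparator $i$. For each of its phases $P$ at a positive level, let $\bar W_P=\sum_{t\in P}\bar D_{t,i}$. Let $E_i$ be the number of rounds after its elimination and up to $\tau$. We take $g_iE_i=0$ if it is never eliminated. Then
$$\sum_{t\le\tau}\langle p_t-e_i,\ell_t\rangle=\bar G_{\tau,0}+\bar G_{\tau,i}+\sum_P\bar W_P-g_iE_i.\tag{1}$$

The global test has not fired before $\tau$. By Lemma 6, each $\bar G$ term is at most $3R/2+2$ with probability at least $1-1/T$. It is always at most $2T$, so its expectation is at most $2R$.

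In a phase $P$, the barred sum is at most $y+\xi$ at the start and at every query that does not fire. The phase ends at most $y$ rounds after the last such time. Hence $\bar W_P\le3y+\xi$, and Lemma 6 gives
$$\mathbb E\sum_P\bar W_P\le\mathbb E\sum_P\frac{g_iN_P}{4},\tag{2}$$
where $N_P$ is the planned length.

Call a phase *successful* if it ends by moving up. Successful phases, including those at level $0$, last their full planned length. These lengths therefore sum to at most $E_i$.

The levels form a nearest-neighbor walk started at $0$. Each unsuccessful phase at level $k\ge1$, including one cut off at $\tau$, can thus be matched to a distinct earlier successful phase at level $k-1$. That phase has half its planned length. It follows that $\sum_PN_P\le3E_i$.

By (2), the last two terms of (1) have nonpositive total expectation. The regret up to $\tau$ is at most $4R$. Conditionally on the history, Lemma 5 bounds the remaining regret by $R$. ∎

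### 4.4 Proof of Theorem 2

Let $Q=\sum_{t\le\tau}\langle p_t,\Delta\rangle$ and $r_i=\lfloor\log_2(3/\Delta_i)\rfloor$.

**Lemma 7.** *In the stochastic setting, with probability at least $1-1/T$, we have $g_{t,i}\le\Delta_i$ for all $i$ and $t\le\tau$. Moreover,*
$$\mathbb EQ\le1+24h\sum_{i:\Delta_i>0}\Delta_is_{r_i}.$$

On the event in Lemma 7,
$$\bar G_{\tau,0}\le Q,\qquad \bar G_{\tau,i}\le\sum_{t\le\tau}\langle u_t,\Delta\rangle\le2Q.$$
If the global error is also at most $R/2$, the global test can fire only when $Q\ge R/4$. By Markov's inequality, it fires with probability at most $2/T+4\mathbb EQ/R$.

The rows after $\tau$ are independent of the history. Applying Lemma 5 conditionally on those rows bounds the expected regret after a switch by $\min\{R,T\}$. Therefore
$$\mathrm{Reg}(T)\le5\,\mathbb EQ+2.$$
Finally, $\Delta_is_{r_i}\le c\,(9/\Delta_i+3\log_2(3/\Delta_i)/\varepsilon)$. The additive constant is absorbed if some gap is positive, and the regret is zero otherwise. ∎

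### 4.5 Proof of Theorem 3

Let $T_i(J)$ be the number of plays of arm $i$ during an interval $J$.

**Lemma 8.** *Suppose an $\varepsilon$-DP policy has regret at most $\Gamma$ on every table with $T$ rows. Consider an instance as in Theorem 3 and an arm with $0<\Delta_i\le2^{-22}$. Put $d=\lfloor\log_2(1/\Delta_i)\rfloor-10$. If $n\le T/2$ is a power of two and $\Delta_in>\max\{\Gamma,d/\varepsilon\}$, then*
$$\mathbb E\,T_i((n,2n])\ge2^{-16}\frac{\sqrt d}{\varepsilon\Delta_i}.$$

For $\Gamma=O(T^\beta)$, the lemma applies to at least $(1-\beta)\log_2T-O(1)$ disjoint intervals, where the $O(1)$ term does not depend on $T$. Also $d\ge\frac12\log_2(1/\Delta_i)$. Multiplying by $\Delta_i$ and summing over intervals and arms proves the theorem. ∎

## 5 Conclusion

A single private policy can be nearly optimal in stochastic and adversarial bandits, with an additive privacy cost in each. Optimality up to constants in both is impossible. The exact power of $\log(1/\Delta_i)$ and the sharp logarithmic factors in Theorem 1 remain open. Our upper bounds assume a known horizon and an oblivious adversary.

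## References

- N. Agarwal and K. Singh. The price of differential privacy for online learning. ICML, 2017.
- H. Asi, V. Raman and K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. NeurIPS, 2022.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
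- E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT, 2024.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
- V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- [PrivDaS] Best-of-both-worlds bandits under global differential privacy. arXiv:2612.34531, 2026.
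- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML, 2019.
- R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- A. Tossou and C. Dimitrakakis. Achieving privacy in the adversarial multi-armed bandit. AAAI, 2017.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Proof of Lemma 4: privacy

We prove privacy of a larger transcript. It contains the actions, the indices $(j_t,k_t)$, the noisy dyadic sums, the padding noise, the estimates $\tilde\mu_i$, and all test outcomes.

Fix a transcript. It determines all sampling probabilities, stages, phases and noise scales. Together with the table, it also determines every query. The event that a run produces this transcript is thus an intersection of conditions on independent sources of randomness. Its density is a product of:

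- factors that do not depend on the table;
- one Laplace density for each noisy sum;
- one outcome probability for each test.

Now replace row $t$. If the transcript assigns round $t$ to Algorithm 1, at most one counter input changes, by at most $B_j$. This affects at most $h$ sums with noise scale $hB_j/\varepsilon$. The log density changes by at most $\varepsilon$.

Otherwise there are three contributions. We use Lemma 9 for the tests.

1. At most one elimination sum changes, by at most $2|A_t|$. This contributes at most $\varepsilon/3$.
2. Each global query changes by at most $2K$. This contributes at most $\varepsilon/3$.
3. The queries of the local test running for arm $i$ change by at most
$$d_i=2\cdot\mathbf 1\{I_t\in A_t\}+\mathbf 1\{I_t=i\}/p_{t,i}.$$
These tests contribute at most $(\varepsilon/3)\sum_{i\notin A_t}p_{t,i}d_i\le\varepsilon/3$, since eliminated arms have total probability at most $1/2$.

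The total is at most $\varepsilon$. ∎

## B Proof of Lemma 5: the fallback policy

Pad the table with zero rows so that it has $T$ rows. Define
$$V^j_i=\mathbb E\sum_t\langle\pi^j_{t,i},\ell_t\rangle.$$

**Independence.** Draw all triples $(j_t,k_t,U_t)$ in advance, where $U_t$ is uniform on $[0,1]$ and is used to sample $I_t$. The vector $x^j_t$ is determined by this triple and $\pi^j_t$, because it vanishes unless $j_t=j$. By downward induction on $j$, the entire sequences $\pi^j$ and $x^j$ depend only on the triples and the noise of layers $j'>j$. In particular, $x^j$ is independent of the noise of layer $j$.

Fix $j\ge2$ and $i$, and omit the index $j$ where possible. Write $S_t=\sum_{s<t}x_s+Z_t$. All $Z_t$ have the same law and are independent of the sequence $x$. Hence
$$S_t+x_t\ \overset{d}{=}\ S_{t+1}.\tag{3}$$

**One layer.** Define
$$\Phi_t(z)=\frac1\eta\log\Big(1+\delta\sum_{k\ne i}e^{-\eta[z_k-z_i+\kappa(t-1)]}\Big).$$
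Let $Y_k=x_{t,i}-x_{t,k}-\kappa$. We have $\eta Y_k\le\eta B\le1/4$. The inequalities $\log(1+v)\le v$ and $e^v\le1+v+v^2$ for $v\le1$ give
$$\Phi_{t+1}(S_t+x_t)-\Phi_t(S_t)\le\sum_{k\ne i}w_{t,i}(k)(Y_k+\eta Y_k^2).$$

Condition on all counter noise and on the triples before round $t$. Then $x_{t,k}$ has mean $\langle\pi^j_{t,k},\ell_t\rangle$ and second moment at most $B$. Since $x_{t,i}x_{t,k}=0$ and $\eta^2B\le1/32$,
$$\eta\,\mathbb EY_k^2\le4\eta B+2\eta\kappa^2\le\kappa.$$
The conditional expected increment is therefore at most $\langle\pi^j_{t,i}-\pi^{j-1}_{t,i},\ell_t\rangle$. By (3), the unconditional expectations telescope:
$$V^{j-1}_i\le V^j_i+\mathbb E\Phi_1(S_1)-\mathbb E\Phi_{T+1}(S_{T+1}).\tag{4}$$

For $b=hB/\varepsilon$, we have $\eta b\le1/2$. The Laplace moment generating function gives, for $k\ne i$,
$$\mathbb Ee^{\eta(Z_{1,i}-Z_{1,k})}=(1-\eta^2b^2)^{-2h}\le2^h.$$
Using $K\le T<2^h$ and $B\le K2^h$, we obtain
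$$\mathbb E\Phi_1(S_1)\le\frac{\delta K2^h}{\eta}\le\frac{2^{-h}}\eta\le\frac{3hK}\varepsilon.$$

Next, $\Phi_{T+1}(z)\ge\max\{0,z_i-z_k-\Lambda_j\}$ for every $k$, where
$$\Lambda_j=\kappa T+\frac{\log(1/\delta)}\eta\le11\sqrt{hTB_j}+\frac{5h^2B_j}\varepsilon.$$
Since $\mathbb ES_{T+1,k}=V^j_k$, inequality (4) yields
$$V^{j-1}_i\le\min\{V^j_i,\ V^j_k+\Lambda_j\}+\frac{3hK}\varepsilon\qquad\text{for all }i,k.\tag{5}$$

**All layers.** Fix a comparator $k$, whose total loss is $V^h_k$. Apply the first bound in (5) to arm $k$ in the layers above $j$, and the second bound in layer $j$. This gives
$$V^{j-1}_i\le V^h_k+\Lambda_j+3h^2K/\varepsilon.$$
The policy's expected loss is $\sum_j\gamma_jK^{-1}\sum_iV^j_i$. We have $\gamma_hT\le2$, $\gamma_{j-1}\le2\gamma_j$ and $\sum_{j\ge2}\sqrt{\gamma_j}\le1+\sqrt2$. Its regret is thus at most
$$2+\frac{3h^2K}\varepsilon+2\sum_{j=2}^h\gamma_j\Lambda_j\le54\sqrt{hKT}+\frac{15Kh^3}\varepsilon\le R.\qquad∎$$

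## C Proof of Lemma 6: errors of the tests

**Global test.** Each $G_{t,i}-\bar G_{t,i}$, stopped at $\tau$, is a martingale. Its increments have absolute value at most $3K$ and conditional variance at most $3K$. By Lemma 10, its maximum absolute value is at most $\sqrt{24hKT}+8Kh$, except with probability $2e^{-4h}$.

Each of the at most $T+1$ noise variables exceeds $72Kh/\varepsilon$ in absolute value with probability $e^{-4h}$. The total failure probability is at most $5Te^{-4h}\le1/T$. Outside this event, using $h\ge2$,
$$\xi\le5\sqrt{hKT}+152Kh/\varepsilon\le R/2.$$

**Local test.** Put $q=s_r/N$. The martingale increments have conditional variance at most $2+1/q\le2/q$. By Doob's inequality, the expected maximum deviation is at most
$$2\sqrt{2N/q}\le3N2^{-r}/\sqrt c.$$
The expected maximum of $n$ independent $|\mathrm{Lap}(b)|$ variables is at most $b(1+\log n)$. Here $b=9N/(\varepsilon s_r)$, and there are at most $2^{r+7}$ queries. The noise therefore contributes at most
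$$b\,(2+(r+7)\log2)\le8rb\le72N2^{-r}/c.$$
For $c=2^{22}$, the two contributions total at most $N2^{-r}/512=y/4$. ∎

## D Proof of Lemma 7: stochastic bandits

**Elimination.** Call stage $r$ *accurate* if $|\tilde\mu_i-\mu_i|\le2^{-r}/4$ for all its active arms.

The increments $\hat\ell_{t,i}-\mu_i$ have absolute value and conditional variance at most $2|A|$. By Lemma 10, the sampling error in $\tilde\mu_i$ exceeds $2^{-r}/8$ with probability at most $2e^{-n_r4^{-r}/320}$. The Laplace error does so with probability $e^{-\varepsilon n_r2^{-r}/48}$. Hence all completed stages are accurate, except with probability $3Khe^{-ch/320}\le1/T$.

As long as the stages are accurate:

- optimal arms remain active;
- every survivor of stage $r$ has gap at most $\frac32 2^{-r}$;
- every arm eliminated in stage $r$ has gap greater than $\frac12 2^{-r}$.

The third property gives $g_i\le\Delta_i$, which proves the first claim.

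Let $\sigma$ be the minimum of $\tau$ and the last round of the first inaccurate stage. The rounds after $\sigma$ contribute at most $1$ to $\mathbb EQ$. We now count only rounds up to $\sigma$.

Fix a suboptimal arm $i$. It can be active only in stages $r\le r_i$. Stage $r$ contributes at most $n_r$ to $\sum_tp_{t,i}$. Since $n_{r+1}\ge2n_r$, the total is at most $2n_{r_i}$.

**Monitoring.** Suppose $i$ is eliminated in stage $r$. Stages $r+1$ and $r+2$ together last at most $20Kn_r$ rounds, so both end before the first local test of $i$ starts. From then until $\sigma$,
$$\bar D_{t,i}=\langle u_t,\Delta\rangle-\Delta_i+g_i\le\Big(\frac38-\frac12+\frac18\Big)2^{-r}=0.$$
A local test can therefore fire by time $\sigma$ only if $\xi\ge y$. By Lemma 6, this has conditional probability at most $1/4$.

Consider the walk of levels, and send it to $+\infty$ when a phase is cut off at $\sigma$. It never moves down from level $0$, and elsewhere moves down with conditional probability at most $1/4$. Thus $3^{-\text{level}}$ is a supermartingale. From level $k+1$, the walk returns to $k$ with probability at most $1/3$.

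Each visit to a level is consequently the last with conditional probability at least $\frac34\cdot\frac23=\frac12$. The expected number of phases at each level is at most $2$.

A phase contributes at most $10n_r$ to $\sum_tp_{t,i}$ at level $0$, and at most $s_r$ at any other level. No level above $h$ can be reached in $T$ rounds. Using $n_r\le hs_r$, we conclude that
$$\mathbb E\sum_{t\le\sigma}p_{t,i}\le22n_{r_i}+2hs_{r_i}\le24hs_{r_i}.\qquad∎$$

## E Proof of Lemma 8: the lower bound

We improve arm $i$ slightly on each of many nested intervals. The improvements add up linearly in the regret, but each costs only a second-order amount in a potential that measures how rarely $i$ is played.

Auer and Chiang (2016) also obtain a BOBW lower bound by improving an undersampled arm. Nested intervals appear in the lower bound for private counters of Cohen et al. (2024). Our change of measure is a version of the argument of Karwa and Vadhan (2018).

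### E.1 Change of measure

Let $P$ and $P'$ be environments with independent Bernoulli entries. Suppose they differ only in the means of arm $i$ on an interval $J$, by $\alpha$ in each round. Let $a$ be an action prefix that plays $i$ in $J$ at most $M$ times before its last round. We claim that
$$e^{-2\varepsilon\alpha M}P(a)\le P'(a)\le e^{2\varepsilon\alpha M}P(a).\tag{6}$$

Given the table, the probability of $a$ depends only on the entries that $a$ observes before its last round. At most $M$ of their means differ, and we change them one at a time.

For one such entry, let $f_0,f_1$ be the probabilities of $a$ when the entry is $0,1$, averaged over all other entries. Privacy gives
$$|f_1-f_0|\le(e^\varepsilon-1)\min\{f_0,f_1\}\le2\varepsilon\min\{f_0,f_1\}.$$
Changing its mean by $\alpha$ thus changes the probability of $a$ by a factor of at most $1+2\varepsilon\alpha$ in either direction. This proves (6).

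### E.2 The environments

Write $\Delta=\Delta_i$ and set
$$m=\frac{192\Delta n}{d},\qquad\theta=\frac{\sqrt d}{2304\,\varepsilon\Delta n},\qquad\zeta=2\varepsilon m\theta=\frac1{6\sqrt d}.$$
The assumptions imply $\theta\le1/4$ and $n\ge2^d$. Let $P_0$ be the stochastic instance and $J_0=(n,2n]$. Suppose, for a contradiction, that
$$\mathbb E_{P_0}T_i(J_0)\le\theta n/16.\tag{7}$$

For $j=1,\dots,d$, choose $J_j$ to be the left or right half of $J_{j-1}$ by an independent fair coin.

- If it is the left half, let $P_j=P_{j-1}$.
- If it is the right half, obtain $P_j$ from $P_{j-1}$ by lowering the mean of arm $i$ by $m/|J_j|$ throughout $J_j$.

The total decrease in any round is at most $2^{d+1}m/n\le1/4$. All these environments are therefore valid.

### E.3 The policy rarely reacts

Define
$$f(J)=\Big(1-\frac{T_i(J)}{\theta|J|}\Big)_+\in[0,1],\qquad\Psi_j=\mathbb E\,\mathbb E_{P_j}f(J_j)^2,$$
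where the outer expectation is over the coins. By (7) and $(1-x)_+^2\ge1-2x$, we have $\Psi_0\ge7/8$. We show that
$$\Psi_j\ge\Psi_{j-1}-4\zeta^2.\tag{8}$$

Fix the first $j-1$ coins. Let $J^-,J^+$ be the halves of $J_{j-1}$, and put $X=f(J^-)$ and $Y=f(J^+)$. Write $P=P_{j-1}$, and let $P'$ be the environment obtained by choosing $J^+$.

Stop the action sequence when its number of plays of $i$ in $J^+$ first reaches or exceeds $\theta|J^+|$, or at the end of $J^+$ if this never happens. The stopped prefix determines both $X$ and $Y$. By (6), with $\alpha=m/|J^+|$ and $M=\theta|J^+|$, its likelihood ratio lies in $[e^{-\zeta},e^\zeta]$.

Moreover, $X$ has the same law under $P$ and $P'$, because $J^-$ precedes the modification. Therefore
$$\begin{aligned}
\mathbb E_{P'}Y^2-\mathbb E_PY^2
&=\mathbb E_{P'}(Y^2-X^2)-\mathbb E_P(Y^2-X^2)\\
&\ge-(e^\zeta-1)\,\mathbb E_P|Y^2-X^2|\\
&\ge-4\zeta\,\mathbb E_P|X-Y|.
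\end{aligned}$$
Convexity gives $f(J_{j-1})\le(X+Y)/2$. Hence
$$\begin{aligned}
\tfrac12\mathbb E_PX^2+\tfrac12\mathbb E_{P'}Y^2
&\ge\mathbb E_P\Big[\Big(\frac{X+Y}2\Big)^2+\frac{(X-Y)^2}4-2\zeta|X-Y|\Big]\\
&\ge\mathbb E_Pf(J_{j-1})^2-4\zeta^2.
\end{aligned}$$
Averaging over the coins proves (8).

Since $4d\zeta^2=1/9$, we get $\Psi_j\ge3/4$ for every $j\le d$. Left halves contribute at most $1/2$ to $\Psi_j$. So, over the coins and a run under $P_j$,
$$\Pr\big[J_j\text{ is a right half and }T_i(J_j)<\theta|J_j|\big]\ge1/4.\tag{9}$$

### E.4 The adversarial regret

Draw a table from $P_d$, and replace every row after the last round $t^*$ of $J_d$ by zero. This table is drawn independently of the policy. Let $v_t\ge0$ be the total decrease of the mean of arm $i$ in round $t$.

Every other arm has mean at least $\mu_i-\Delta$, and $t^*\le2n$. The expected regret against $i$ is therefore at least
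$$\mathbb E\sum_{t\le t^*}v_t\mathbf 1\{I_t\ne i\}-2\Delta n.\tag{10}$$

Fix $1\le j<d$, and let $H$ be the left half of $J_j$. If $J_{j+1}$ is the right half, then $H$ precedes both $t^*$ and all later modifications. The actions through the end of $H$ then have the same law as under $P_j$.

This last coin is independent of the first $j$ coins. By (9), with probability at least $1/8$, both $J_j$ and $J_{j+1}$ are right halves and $T_i(H)<\theta|J_j|$. On that event, the $j$th modification contributes at least
$$\frac m{|J_j|}\Big(\frac{|J_j|}2-\theta|J_j|\Big)\ge\frac m4$$
to the sum in (10). Contributions of different modifications are nonnegative and add. Thus (10) is at least
$$\frac{(d-1)m}{32}-2\Delta n\ge\Delta n>\Gamma.$$
Some fixed table then has regret greater than $\Gamma$, a contradiction. Hence (7) is false, and
$$\mathbb E_{P_0}T_i(J_0)>\frac{\theta n}{16}\ge2^{-16}\frac{\sqrt d}{\varepsilon\Delta}.\qquad∎$$

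## F Technical lemmas

**Lemma 9** (sparse vector argument; see Dwork and Roth, 2014). *Give a test of scale $b$ two fixed finite query sequences that differ by at most $a$ in each entry. The probability of any outcome, including never firing, changes by a factor of at most $e^{3a/b}$.*

*Proof.* Increase $\rho$ by $a$. If the outcome has a firing query, also increase that query's noise by $2a$. This translation sends noise producing the outcome for the first sequence to noise producing it for the second. It changes the density by a factor of at most $e^{3a/b}$. ∎

**Lemma 10** (Freedman, 1975). *Let $M_t$ be a martingale with $M_0=0$, increments bounded in absolute value by $b$, and total conditional variance at most $V$. Then*
$$\Pr\big[\max_t|M_t|\ge x\big]\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).$$
*In particular, $\max_t|M_t|\le\sqrt{2Vz}+2bz/3$ with probability at least $1-2e^{-z}$.*
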